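# Constrained Least-Mean-Squares Adaptation on Correlated Gaussian Data: Gain Limit, Bias and Misadjustment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Frost proved convergence in the mean of the Constrained LMS algorithm for independent observations, and bounded its misadjustment when they are also Gaussian. Here the independence assumption is removed. The data may be any zero-mean, stationary, jointly Gaussian sequence whose correlation coefficients decay exponentially with time constant $\nu$.

Let $T$ and $\sigma$ be the trace and the largest eigenvalue of the projected correlation matrix. The algorithm is shown to be exponentially stable in mean square whenever its gain satisfies $\mu(\sqrt T+C_0\sqrt{\nu\sigma})^2<2$, where $C_0$ is an absolute constant. Neither the smallest eigenvalue nor the number of weights enters. In the worst case over data with a given correlation matrix and a given $\nu$, this range is optimal to within an absolute factor. It is asymptotically exact as $\nu\sigma/T\to0$.

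Throughout the range the misadjustment is bounded, and formulas with error bounds are obtained for the limiting mean weight vector and mean-square error. For fixed $\nu$ and fixed $\mu T<2$, the formulas become exact as $\sigma/T\to0$.

## I. INTRODUCTION

This paper analyzes the Constrained LMS algorithm when successive observations are correlated. Frost's principal result [1, Theorem 2] takes them to be independent and allows gains

$$0<\mu<\frac{2}{T+2\sigma}.\tag{1.1}$$

Under (1.1) the mean weight vector tends to the optimum. For Gaussian data with $\sigma\ll T$, the misadjustment is close to $\mu T/(2-\mu T)$.

Independence fails in a tapped-delay-line processor that adapts at every sample. Frost's examples therefore wait between adaptations, and he suggests that the assumption is stronger than necessary. Brown's tracking analysis [2] uses the same assumption.

For independent data, exact mean-square analyses are available [3], [4]. Work on dependent data goes back to Daniell [5]. Macchi and Eweda [6] treated data with finite memory. Guo, Ljung and Wang [7] proved moment stability for a class that includes Gaussian linear processes, and Durmus et al. [8] did so for unbounded Markov data. These last two are the closest earlier stability theorems. They apply to sufficiently small gains, with thresholds that depend on the level of excitation.

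Shen, Zhang and Zhou [9] give high-probability bounds for martingale-difference observations, at gains proportional to the smallest eigenvalue. Exact expectation analysis [10] finds the gain limit numerically for short filters, and Butterweck's approximate wave theory [11] predicts it for long ones. Dependence is known to bias the mean weight vector [12], [13]. Li and Wu [14] show that Gaussian marginals with geometric mixing do not ensure any finite stationary moment, so an assumption on the joint law is needed.

To our knowledge, no earlier theorem for general correlated Gaussian vectors retains the two useful features of (1.1): the leading term $2/T$, and the absence of the smallest eigenvalue. The difficulty is that Gaussian data occasionally produce an expanding step. A bound on matrix norms must pay for such steps out of the contraction of the slowest mode, which may be arbitrarily weak. Here they are paid for out of the squared errors made at nearby times.

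Several ingredients are borrowed.

- The energy identity (4.1) underlies the $H^\infty$ and energy-conservation analyses of LMS [15], [16]. The latter often assumes that the input norm and the error can be separated. Lemma 3 proves a quantitative form of that separation.
- Replacing inner products of observations by their means is the transfer-function approximation of Clarkson and White [17]. Theorem 1(iii) adds the correction for weight fluctuations and bounds the error.
- Comparing two runs on coupled data is in the spirit of [18].

Section II states the principal theorem. Section III develops a substitute for independence, and Section IV uses it to prove the theorem. Section V shows how far the gain range is optimal, and Section VI gives applications.

## II. CONSTRAINED ADAPTATION WITH CORRELATED OBSERVATIONS

### A. Notation

Single bars denote the Euclidean norm or the operator norm. For a random quantity, $\|Y\|_p=(E|Y|^p)^{1/p}$ and $\|Y\|=\|Y\|_2$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The standard Gaussian inequalities (A.1)–(A.3) are stated in Appendix A.

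### B. The Algorithm and the Data

Let $(X(k),d(k))$, $k\in\mathbb Z$, be a zero-mean, stationary, jointly Gaussian sequence. Here $X(k)\in\mathbb R^n$, and $R=E\{X(k)X(k)^T\}$ is positive definite.

The weights obey $m$ linearly independent equality constraints, with $0\le m<n$. Let $\Sigma$ be the subspace parallel to the constraint set, $P$ the orthogonal projection onto $\Sigma$, and $F$ the shortest vector satisfying the constraints. The algorithm is

$$W(k+1)=P[W(k)+\mu e(k)X(k)]+F,\qquad e(k)=d(k)-W(k)^TX(k).\tag{2.1}$$

It starts from a deterministic $W(0)$ satisfying the constraints. The case $m=0$ is ordinary LMS.

Let $W_*$ be the optimum fixed weight vector satisfying the constraints. Put $\varepsilon(k)=d(k)-W_*^TX(k)$ and $\xi=E\varepsilon(k)^2$. Optimality means that $E\{\varepsilon(k)PX(k)\}=0$. Write $T=\operatorname{Tr}(PRP)$, and let $\sigma$ and $\sigma_{\min}$ be the largest and smallest nonzero eigenvalues of $PRP$.

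**Definition (Correlation Time).** The data have correlation time $\nu\ge1$ if, for all $l\ge0$,

$$|E\{YY'\}|\le\rho_l\,\|Y\|\,\|Y'\|,\qquad \rho_l=\exp(1-l/\nu),\tag{2.2}$$

whenever $Y$ is a scalar linear function of $(PX(k),\varepsilon(k))$ and $Y'$ is a scalar linear function of $(PX(k+l),\varepsilon(k+l))$.

Independent data have $\nu=1$. The error $\varepsilon$ may be colored, and it may be correlated with observations at other times.

Two runs of (2.1) that initially differ by $V\in\Sigma$ differ at time $k$ by $\Phi(k)V$, where

$$\Phi(k)=[I-\mu PX(k-1)X(k-1)^T]\cdots[I-\mu PX(0)X(0)^T].$$

### C. The Principal Theorem

Suppose that $\mu T<2$, and define a filter by

$$t_l=\mu E\{X(k)^TPX(k-l)\},\qquad G(\omega)=1+\sum_{l\ge1}t_l\exp(-il\omega).$$

The sequence $t_{|l|}$ is a sum of autocorrelation sequences, so its Fourier transform is nonnegative. Also $t_0=\mu T$ and $|t_l|\le\mu T\rho_l$. Therefore

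$$\operatorname{Re}G\ge1-\mu T/2>0,\qquad |G|\le1+3\nu\mu T.\tag{2.3}$$

Let $H$ be the filter with response $1/G$. Let $W_\mu$ be the weight vector that satisfies the constraints and whose residual $\varepsilon_\mu(k)=d(k)-W_\mu^TX(k)$ obeys

$$E\{PX(k)\,(H\varepsilon_\mu)(k)\}=0.\tag{2.4}$$

Since $\operatorname{Re}(1/G)>0$, the matrix of this linear system has positive definite symmetric part on $\Sigma$. Thus $W_\mu$ exists and is unique. Finally, put

$$J_\mu=\frac{E\{\varepsilon_\mu(k)\,(H\varepsilon_\mu)(k)\}}{1-\mu T/2}.\tag{2.5}$$

Both $W_\mu$ and $J_\mu$ are computed from second-order statistics alone.

**Theorem 1. (Constrained LMS with Correlated Gaussian Data)** There is an absolute constant $C_0$ with the following property. Let the data of Part B have correlation time $\nu$, and suppose that

$$0<\mu<2/\Theta,\qquad \Theta=\big(\sqrt T+C_0\sqrt{\nu\sigma}\big)^2.\tag{2.6}$$

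Put

$$a=1-\frac{\mu\Theta}{2},\qquad \gamma=\frac{c\,a\,\mu\sigma_{\min}}{(1+\mu\Theta\nu\log 2\nu)^2},\qquad \chi=\mu\nu\sqrt{\sigma T}\,\log\frac{2\nu T}{\sigma}.$$

i) For every $V\in\Sigma$ and $k\ge0$,

$$E|\Phi(k)V|^2\le C\exp(-\gamma k)|V|^2.$$

The limits $\overline W=\lim EW(k)$ and $J=\lim Ee(k)^2$ exist and do not depend on $W(0)$.

ii) $J\le\xi/a^2$. Thus, if $\xi>0$, the misadjustment $J/\xi-1$ is at most $(1-\mu\Theta/2)^{-2}-1$.

iii) The limits satisfy

$$|J-J_\mu|\le\frac{C\chi\,\xi}{a^3},\qquad |R^{1/2}(\overline W-W_\mu)|\le\frac{C\chi(1+\nu\mu T)\sqrt\xi}{a^2}.$$

**Remark.** Over the whole range (2.6), $\chi\le2\nu\sqrt{\sigma/T}\log(2\nu T/\sigma)$. Part (iii) therefore does not require slow adaptation. For independent data, $W_\mu=W_*$ and $J_\mu/\xi-1=\mu T/(2-\mu T)$, in agreement with [1]. In that special case the bounds of [1] are sharper. No attempt is made here to optimize the absolute constants.

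## III. A SUBSTITUTE FOR INDEPENDENCE

### A. The Normalized Recursion

Let the columns of $B$ be an orthonormal basis of $\Sigma$. Put

$$x_k=\sqrt\mu\,B^TX(k),\qquad v_k=B^T(W_*-W(k))/\sqrt\mu .$$

With time written as a subscript, (2.1) becomes

$$e_k=\varepsilon_k+x_k^Tv_k,\qquad v_{k+1}=v_k-x_ke_k.\tag{3.1}$$

The matrix $S=E\{x_kx_k^T\}$ has trace $t=\mu T$ and norm $s=\mu\sigma$.

We take $C_0=2\sqrt\Lambda$, where $\Lambda\ge1$ is fixed in Lemma 3. Until then, the constants $C$ do not depend on $\Lambda$. Put

$$\tau=\mu\Theta,\qquad r=\sqrt\tau,\qquad \delta=\tau-t=4\sqrt{\Lambda\nu st}+4\Lambda\nu s,\qquad q=\exp\Big(-\frac1{2\nu}\Big).$$

Then $t\le\tau<2$, $\nu s\le\tau$, and $(1-q)^{-1}\le3\nu$.

Define

$$h(v)=(\xi+v^TSv)^{1/2},\qquad w(x)=\exp\{4(|x|/r-1)_+\}.$$

The function $h$ is $\sqrt s$-Lipschitz. Since $2(1+y)^2-1\le\exp(4y)$ for $y\ge0$,

$$|I-xx^T|\le w(x),\qquad |x|\le r\,w(x).\tag{3.2}$$

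Write $h_j=h(v_j)$ and $w_j=w(x_j)$. The *local error level* is

$$u_i=\sum_{j=0}^i q^{i-j}\,w_{j+1}\cdots w_i\,(|e_j|+w_jh_j),\qquad u_{-1}=0.\tag{3.3}$$

It has finite moments of every order. The aim is to show that $u_k^2$ cannot concentrate on rare values of $x_k$.

### B. Removing One Observation

Fix a time $k$, and regress all the data on $x_k$:

$$b_j=E(x_j\mid x_k),\quad c_j=E(\varepsilon_j\mid x_k),\quad x_j^\circ=x_j-b_j,\quad \varepsilon_j^\circ=\varepsilon_j-c_j .$$

The whole sequence $z^\circ=(x_j^\circ,\varepsilon_j^\circ)_{j\in\mathbb Z}$ is independent of $x_k$. Run (3.1) on $z^\circ$ from the same $v_0$, and mark the resulting quantities with a circle. The functions $h$ and $w$ are left unchanged. Put

$$\Delta_j=v_j-v_j^\circ,\qquad f_j=c_j+b_j^Tv_j^\circ,\qquad \zeta_j=|f_j|/h_j^\circ,\qquad \alpha_j=(|b_j|+\sqrt s\,\zeta_j)/r .$$

If $h_j^\circ=0$, then $f_j=0$, and we set $\zeta_j=0$.

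**Lemma 1. (Comparison of the Two Runs)** For $0\le i\le k$, let

$$A=\sum_{j=0}^i\alpha_j,\qquad Z=\sum_{j=0}^iq^{j-i}\Big(\frac{|b_j|}{r}+\zeta_j\Big),\qquad \Gamma=(1+13\nu Z)\exp(7A).$$

Then

$$\Gamma^{-1}u_i^\circ\le u_i\le\Gamma u_i^\circ,\qquad |\Delta_{i+1}|\le rZ\exp(4A)\,u_i^\circ .$$

*Proof of Lemma 1.* Let $\omega_j=\max(w_j,w_j^\circ)$ and $\Omega_j=\omega_j\cdots\omega_i$, with $\Omega_{i+1}=1$. Define $\bar u$ and $\bar u^\circ$ as $u_i$ and $u_i^\circ$ with every weight $w_j$ or $w_j^\circ$ replaced by $\omega_j$. Since $|\log w_j-\log w_j^\circ|\le4\alpha_j$,

$$u_i\le\bar u\le\exp(4A)u_i,\qquad u_i^\circ\le\bar u^\circ\le\exp(4A)u_i^\circ.\tag{3.4}$$

Subtracting the two recursions gives $e_j-e_j^\circ=f_j+x_j^T\Delta_j$. It also gives two expressions for the next difference:

$$\begin{aligned}\Delta_{j+1}&=(I-x_jx_j^T)\Delta_j-x_jf_j-b_je_j^\circ\\&=(I-x_j^\circ x_j^{\circ T})\Delta_j-x_j^\circ(f_j+b_j^T\Delta_j)-b_je_j .\end{aligned}$$

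Apply (3.2) to each, and use $h_j^\circ\le h_j+\sqrt s|\Delta_j|$ in the second:

$$\begin{aligned}|\Delta_{j+1}|&\le\omega_j|\Delta_j|+r\omega_j\zeta_jh_j^\circ+|b_j||e_j^\circ|,\\ |\Delta_{j+1}|&\le\omega_j(1+2\alpha_j)|\Delta_j|+r\omega_j\zeta_jh_j+|b_j||e_j| .\end{aligned}$$

Multiply by $\Omega_{j+1}$ and iterate from $\Delta_0=0$, using $|b_j|/r+\zeta_j\le Zq^{i-j}$. With $D=\max_{0\le j\le i+1}\Omega_j|\Delta_j|$, the result is

$$D\le rZ\bar u^\circ,\qquad D\le rZ\exp(2A)\,\bar u.\tag{3.5}$$

The first inequality and (3.4) prove the bound on $\Delta_{i+1}$.

Next,

$$|e_j-e_j^\circ|+\omega_j|h_j-h_j^\circ|\le\zeta_j\min(h_j,h_j^\circ)+r(2+A)\omega_j|\Delta_j| .$$

Multiply by $q^{i-j}\Omega_{j+1}$, sum over $j$, and apply (3.5):

$$|\bar u-\bar u^\circ|\le Z\min(\bar u,\bar u^\circ)+3\nu r(2+A)D\le13\nu Z\exp(3A)\min(\bar u,\bar u^\circ).$$

Together with (3.4), this gives the two-sided comparison. Lemma 1 is proved.

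**Lemma 2. (Influence of One Observation)**

i) For every function $\varphi$ of $x_k$,

$$\|\varphi\,u_k\|\le\exp(C\nu)\,\|\varphi\|_4\,\|u_k\|.$$

ii) For every integer $M$ with $2\nu\log\nu\le M\le k$,

$$\big\|(r+|x_k|)\Delta_{k-M}\big\|\le C\tau\nu\exp(-M/\nu)\,\|u_{k-M-1}\|.$$

*Proof of Lemma 2.* Let $Y$ be a linear function of $(x_j,\varepsilon_j)$ with $j\le k$, and let $Y'=E(Y\mid x_k)$. Then $\|Y'\|^2=E\{YY'\}$, so (2.2) gives $\|Y'\|\le\rho_{k-j}\|Y\|$.

Condition on $z^\circ$, and write $x_k=S^{1/2}g$ with $g$ standard Gaussian. By the preceding observation, $b_j$ is linear in $g$ with covariance at most $\rho_{k-j}^2S$. Likewise, $\zeta_j$ is the modulus of a linear function of $g$ with variance at most $\rho_{k-j}^2$. Here we used $\|\varepsilon_j+x_j^Tv\|=h(v)$ for fixed $v$.

Put $\theta=\exp(-(k-i)/\nu)$, so that $\rho_{k-j}\le3\theta q^{2(i-j)}$. As a function of $g$, the quantity $A$ has mean at most $C\nu\theta$. Its Lipschitz constant is at most $C\nu\theta\sqrt s/r\le C\theta\sqrt\nu$. By (A.1) and Minkowski's inequality, for each fixed $p\ge1$,

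$$E\{\exp(pA)\mid z^\circ\}\le\exp(C_p\nu\theta),\qquad E\{Z^p\mid z^\circ\}^{1/p}\le C_p\nu\theta,\qquad \|r+|x_k|\|_p\le C_pr.\tag{3.6}$$

The constants $C_p$ depend only on $p$.

Hölder's inequality now gives $E\{\Gamma^4\mid z^\circ\}\le\kappa^4$. One may always take $\kappa=\exp(C\nu)$, and one may take $\kappa=C$ when $\theta\le\nu^{-2}$. By Lemma 1 and Jensen's inequality,

$$\|u_i\|^2\ge E\big[(u_i^\circ)^2E\{\Gamma^{-2}\mid z^\circ\}\big]\ge\kappa^{-2}\|u_i^\circ\|^2.\tag{3.7}$$

For (i), take $i=k$. The conditional Schwarz inequality and (3.7) give

$$\|\varphi u_k\|\le\|\varphi\Gamma u_k^\circ\|\le\kappa\|\varphi\|_4\|u_k^\circ\|\le\kappa^2\|\varphi\|_4\|u_k\|.$$

Part (ii) is trivial if $M=k$. Otherwise take $i=k-M-1$, so that $\theta\le\exp(-M/\nu)\le\nu^{-2}$. By Lemma 1, (3.6) and the conditional Hölder inequality, the left side of (ii) is at most $Cr^2\nu\theta\|u_i^\circ\|$. Now apply (3.7). Lemma 2 is proved.

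### C. Separating Input Power from Error

Fix a horizon $k_1$ and a number $\lambda\ge1$. For a random sequence $y_k$, write

$$[y]=\Big(\sum_{k=0}^{k_1}\lambda^{2k}\|y_k\|^2\Big)^{1/2}.$$

Terms with negative index are taken to be zero. Delaying a sequence by one step then multiplies $[y]$ by at most $\lambda$.

**Lemma 3. (Separation)** For a suitable absolute constant $\Lambda$, there is an integer $N$ with $\nu\le N\le C\nu\log2\nu$ such that the following inequalities hold for all $k_1$ and all $1\le\lambda\le\exp(1/(4N))$:

$$[u]\le10\nu([e]+[h]),\tag{3.8}$$

$$[h]\le4[\varepsilon]+4\sqrt N\,h_0+(3+8\tau N)[e],\tag{3.9}$$

$$\sum_{k=0}^{k_1}\lambda^{2k}E\big\{\big||x_k|^2-t\big|\,e_k^2\big\}\le\frac\delta4\big(3[e]^2+[\varepsilon]^2+h_0^2\big).\tag{3.10}$$

*Proof of Lemma 3.* Let

$$Y_k=\frac1\delta\Big(\big||x_k|^2-t\big|-\frac\delta2\Big)_+ .$$

By (A.2), $\Pr(Y_k>y)\le2\exp(-(1+2y)\Lambda\nu)$ for $y\ge0$. If $\varphi$ is any of $1_{\{Y_k>0\}}$, $\sqrt{Y_k}$ and $Y_k$, it follows that $\|\varphi\|_4\le C\exp(-\Lambda\nu/4)$. For large $\Lambda$, Lemma 2(i) therefore gives

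$$\|\varphi u_k\|\le\eta\|u_k\|,\qquad \eta=\exp(-\Lambda\nu/5).\tag{3.11}$$

By increasing $\Lambda$, the product of $\eta$ with any fixed power of $2\nu$ can be made as small as desired, uniformly in $\nu\ge1$.

Set $N=\lceil\Lambda_1\nu\log2\nu\rceil$, where $\Lambda_1\ge3$ is an absolute constant to be chosen before $\Lambda$. Note that $\lambda^{N+1}\le2$ and $q^{-N}\le2(2\nu)^{\Lambda_1/2}$.

*Inequality (3.8).* If $Y_k=0$, then $w_k=1$, and so $u_k=qu_{k-1}+|e_k|+h_k$. By (3.11),

$$(1-\eta)\|u_k\|\le q\|u_{k-1}\|+\|e_k\|+\|h_k\|.$$

Hence $(1-\eta-\lambda q)[u]\le[e]+[h]$. Since $1-\lambda q\ge1/(5\nu)$, it suffices to have $\eta\le1/(10\nu)$.

*Inequality (3.9).* Let $\max(0,k-N)\le j<k$. Since $|x_j|^2\le\tau(1+Y_j)$, and similarly for $x_k$,

$$(\sqrt s+|x_k|)|x_j|\le\tau(2+Y_j+Y_k).$$

Also $|e_j|\le u_j$ and $|e_j|\le q^{-N}u_k$. Thus (3.11) gives

$$\big\|(\sqrt s+|x_k|)|x_j|e_j\big\|\le2\tau\|e_j\|+2\eta\|u_j\|+2\eta q^{-N}\|u_k\|.\tag{3.12}$$

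Suppose that $k\ge N$, and remove the observation $x_k$ as in Part B. With sums taken over $k-N\le j<k$,

$$h_k\le\sqrt\xi+|S^{1/2}v_{k-N}^\circ|+\sqrt s\,|\Delta_{k-N}|+\sqrt s\sum_j|x_j||e_j|.$$

Independence of $x_k$ and $z^\circ$ gives $\|S^{1/2}v_{k-N}^\circ\|=\|x_k^Tv_{k-N}^\circ\|$. From (3.1),

$$x_k^Tv_{k-N}^\circ=e_k-\varepsilon_k+\sum_jx_k^Tx_je_j-x_k^T\Delta_{k-N}.$$

Consequently

$$\|h_k\|\le2\sqrt\xi+\|e_k\|+\sum_j\big\|(\sqrt s+|x_k|)|x_j|e_j\big\|+\big\|(r+|x_k|)\Delta_{k-N}\big\|+\sqrt s\,\|\Delta_{k-N}\|.$$

For $k<N$, use instead $h_k\le h_0+\sqrt s\sum_{0\le j<k}|x_j||e_j|$. Applying (3.12) and Lemma 2(ii), we obtain

$$[h]\le2[\varepsilon]+2\sqrt Nh_0+(1+4\tau N)[e]+\big(C\nu\exp(-N/\nu)+6N\eta q^{-N}\big)[u].$$

Choose first $\Lambda_1$ and then $\Lambda$ so that each term in the last parenthesis is at most $1/(40\nu)$. By (3.8), the contribution of $[u]$ is then at most $([e]+[h])/2$. Rearranging gives (3.9).

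*Inequality (3.10).* We have $\big||x_k|^2-t\big|\le\delta/2+\delta Y_k$ and $|e_k|\le u_k$. By (3.11), the left side of (3.10) is at most $\delta[e]^2/2+\delta\eta^2[u]^2$. By (3.8) and (3.9),

$$[u]^2\le C\nu^2N^2([e]^2+[\varepsilon]^2+h_0^2).\tag{3.13}$$

Take $\Lambda$ so large that $C\nu^2N^2\eta^2\le1/4$. Lemma 3 is proved.

The constant $\Lambda$, and with it $C_0$, is now fixed.

## IV. PERFORMANCE

This section contains the proof of Theorem 1. Squaring (3.1) gives the energy identity

$$|v_{k+1}|^2-|v_k|^2=-(2-|x_k|^2)e_k^2+2e_k\varepsilon_k.\tag{4.1}$$

### A. Convergence and Its Rate

First replace $\varepsilon$ by zero, which preserves (2.2). Let $m_k=E|v_k|^2$, and take $\lambda^2=\exp\gamma'$, where

$$\gamma'=\frac{c'a\mu\sigma_{\min}}{(1+\tau N)^2}$$

and $c'\le1$ is a small absolute constant. Since $\mu\sigma_{\min}\le\tau$, we have $\gamma'\le1/(4N)$, so Lemma 3 applies.

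Take expectations in (4.1), multiply by $\lambda^{2k}$, and sum by parts. By (3.10), and since $2-t-\delta=2a$,

$$\lambda^{2k_1}m_{k_1+1}\le m_0+\gamma'\sum_{k=1}^{k_1}\lambda^{2k}m_k-2a[e]^2+h_0^2.$$

Now $\mu\sigma_{\min}m_k\le\|h_k\|^2$ and $h_0^2\le\tau m_0$. By (3.9), the second term on the right is at most

$$\frac{c'a\,[h]^2}{(1+\tau N)^2}\le Cc'a\,(m_0+[e]^2).$$

For small $c'$, the total coefficient of $[e]^2$ is negative. Hence $m_k\le C\exp(-\gamma'k)m_0$. Since $N\le C\nu\log2\nu$, this is the inequality in part (i).

Now restore $\varepsilon$. Let $\Phi_{k,j}=(I-x_{k-1}x_{k-1}^T)\cdots(I-x_jx_j^T)$, with $\Phi_{k,k}=I$. Applying the last inequality to a basis shows that $\|\Phi_{k,0}\|_2$ decays geometrically.

By (3.2), $|\Phi_{k,0}|\le\exp(4r^{-1}\sum_{0\le j<k}|x_j|)$. By (2.2), the covariance matrix of $(x_0,\dots,x_{k-1})$ has norm at most $C\nu s$. Hence (A.1) gives $\|\Phi_{k,0}\|_4\le\exp(Ck)$. Interpolating between these two bounds, we find a $p>2$ for which $\|\Phi_{k,0}\|_p$ still decays geometrically.

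Fix $p'\in(2,p)$. By stationarity and Hölder's inequality, the series

$$v_k^\infty=-\sum_{j<k}\Phi_{k,j+1}x_j\varepsilon_j$$

converges in $L^{p'}$. It is a stationary solution of (3.1). Moreover,

$$v_k-v_k^\infty=\Phi_{k,0}v_0+\sum_{j<0}\Phi_{k,j+1}x_j\varepsilon_j\longrightarrow0\quad\text{in }L^{p'}.$$

Therefore the expectations of linear and quadratic expressions in $v_k$ converge to their stationary values, even after multiplication by factors with bounded moments of all orders. This proves part (i).

### B. Steady-State Cost Relative to the Optimum

Let $e$, $x$ and $\varepsilon$ denote the stationary quantities at time zero. Then $J=Ee^2$. Stationarity in (3.1) and (4.1) gives

$$E\{xe\}=0,\qquad (1-t/2)J=E\{e\varepsilon\}+\tfrac12E\{(|x|^2-t)e^2\}.\tag{4.2}$$

Take $\lambda=1$ in (3.10), divide by $k_1$, and let $k_1\to\infty$. This yields

$$\big|E\{(|x|^2-t)e^2\}\big|\le\delta(3J+\xi)/4.\tag{4.3}$$

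If $J\le\xi$, part (ii) is immediate. Otherwise (4.2) and (4.3) give $aJ\le E\{e\varepsilon\}\le\sqrt{J\xi}$, which proves part (ii).

The same passage to the limit in (3.13) now gives

$$\liminf_{k\to\infty}\|u_k\|\le C\nu N\sqrt\xi/a.\tag{4.4}$$

### C. The Limiting Weight Vector and Cost

Let $\mathcal G$ be the closed linear span in $L^2$ of all components of $x_j$ and $\varepsilon_j$, $j\in\mathbb Z$. The time shift is unitary on $\mathcal G$ and commutes with the orthogonal projection onto $\mathcal G$. The filters $G$ and $H$ therefore act on $\mathcal G$. By (2.3), $E\{y\,Gy\}\ge a\|y\|^2$ for every $y\in\mathcal G$.

Let $y$ be the projection of $e$ onto $\mathcal G$, and let $\bar v=Ev_0^\infty$. We claim that

$$\varrho:=Gy-\varepsilon-x^T\bar v\quad\text{satisfies}\quad\|\varrho\|\le C\chi\sqrt\xi/a.\tag{4.5}$$

Put $M=\lceil5\nu\log(2\nu T/\sigma)\rceil$. For $k\ge M$, (3.1) gives

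$$\begin{aligned}&e_k+\sum_{l=1}^Mt_le_{k-l}-\varepsilon_k-x_k^TEv_{k-M}\\&\qquad=x_k^T(v_{k-M}-Ev_{k-M})-\sum_{l=1}^M(x_k^Tx_{k-l}-t_l)e_{k-l}.\end{aligned}\tag{4.6}$$

Take $\psi\in\mathcal G$ with $\|\psi\|=1$, and let $\psi_k$ be its shift by $k$. We correlate (4.6) with $\psi_k$ and bound the two terms on the right.

For the first term, remove $x_k$ as in Section III. The variable $\psi_k$ is a function of $z^\circ$ plus a linear function of $x_k$. Hence $E\{\psi_kx_k\mid z^\circ\}=E\{\psi_kx_k\}$, and so

$$E\{\psi_kx_k^T(v_{k-M}-Ev_{k-M})\}=E\big\{(\psi_kx_k-E\{\psi_kx_k\})^T\Delta_{k-M}\big\}.$$

Since $|E\{\psi_kx_k\}|\le\sqrt s\le r$, Lemma 2(ii) bounds the modulus of this by $C\tau\nu\exp(-M/\nu)\|u_{k-M-1}\|$.

For the second term, let $S_l=E\{x_kx_{k-l}^T\}$. This matrix has the form $S^{1/2}QS^{1/2}$ with $|Q|\le1$. The Gaussian fourth-moment formula gives

$$\operatorname{Var}(x_k^Tx_{k-l})=\operatorname{Tr}S^2+\operatorname{Tr}S_l^2\le2st.$$

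By (A.3) and Hölder's inequality, the $l$th summand contributes at most $C\sqrt{st}\,\|e_{k-l}\|$.

Finally, the omitted tail of $G$ satisfies $\sum_{l>M}|t_l|\le3t\nu\exp(-M/\nu)$. Let $k\to\infty$, use (4.4) and part (ii), and take the supremum over $\psi$. This gives

$$\|\varrho\|\le C\big(M\sqrt{st}+\tau\nu^2N\exp(-M/\nu)\big)\sqrt\xi/a.$$

We have $\tau\le C\nu\sqrt{T/\sigma}\,\sqrt{st}$ and $N\le C\nu^2$. By the choice of $M$, the second term in the parenthesis is at most $C\sqrt{st}$. The first is at most $C\chi$. This proves (4.5).

Put $v_\mu=B^T(W_*-W_\mu)/\sqrt\mu$ and $y_\mu=H(\varepsilon+x^Tv_\mu)$. Then

$$G(y-y_\mu)=x^T(\bar v-v_\mu)+\varrho.\tag{4.7}$$

By (4.2) and (2.4), both $y$ and $y_\mu$ are uncorrelated with $x$. Correlating (4.7) with $y-y_\mu$ therefore gives $\|y-y_\mu\|\le\|\varrho\|/a$. Using (4.7) again, together with (2.3),

$$|R^{1/2}(\overline W-W_\mu)|=\|x^T(\bar v-v_\mu)\|\le\Big(1+\frac{1+3\nu t}{a}\Big)\|\varrho\|.$$

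This is the second bound in part (iii).

For the first bound, note that $E\{e\varepsilon\}=E\{y\varepsilon\}$ and $(1-t/2)J_\mu=E\{y_\mu\varepsilon\}$. From (4.2), (4.3) and part (ii),

$$a\,|J-J_\mu|\le\sqrt\xi\,\|y-y_\mu\|+\frac{\delta\xi}{2a^2}\le\frac{C\chi\xi}{a^2},$$

where we used $\delta\le C\nu\sqrt{st}\le C\chi$. Theorem 1 is proved.

## V. LIMITS ON THE GAIN

Both terms in $\Theta$ are needed.

**Theorem 2. (Divergence at Larger Gains)** In each of the following cases, $\max\{E|\Phi(k)V|^2:V\in\Sigma,\ |V|=1\}$ grows at least geometrically.

i) The data are any Gaussian data as in Section II, and $\mu T\ge2+C\sigma/T$.

ii) The matrix $R$, the constraints and $\nu\ge1$ are given, the data are a suitably chosen Gaussian sequence with this $R$ and correlation time $\nu$, and $\mu\ge C/(\nu\sigma)$.

*Proof of Theorem 2.* For (i), note that $\det\Phi_{k,0}=\prod_{j=0}^{k-1}(1-|x_j|^2)$. By Jensen's inequality and Lemma B.1,

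$$\log E|\Phi_{k,0}|^2\ge\frac{2k}{n-m}E\log\big||x_0|^2-1\big|\ge\frac{2k}{n-m}\big(\log(t-1)-C\sigma/T\big).$$

Since $\sigma/T\le1$, the last parenthesis is positive when $t\ge2+C'\sigma/T$ for a large enough absolute constant $C'$. Finally, $|\Phi_{k,0}|^2$ is at most the sum of the squared lengths of its columns.

For (ii), take the columns of $B$ to be eigenvectors of $PRP$, with the first belonging to $\sigma$. Let the components of $B^TX(k)$ be independent sequences with the required variances. Let the first be a first-order autoregression with coefficient $\beta=\exp(-1/\nu)$, and let the others be white.

Complete $X(k)$ to have covariance $R$, using its regression on $B^TX(k)$ and an independent white residual. Let $d(k)=F^TX(k)+\varepsilon(k)$, with $\varepsilon$ independent white Gaussian noise. Then (2.2) holds.

Let $y_j$ be the first component of $x_j$. Given the sequence $y$, the factors of $\Phi_{k,0}$ are independent and have diagonal means. The conditional mean of the upper left entry of $\Phi_{k,0}$ is therefore $\prod_j(1-y_j^2)$. By Jensen's inequality, it suffices to bound $E\prod_j(1-y_j^2)^2$ from below.

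Let $R_y$ be the covariance matrix of $(y_0,\dots,y_{k-1})$, and let $\mathbf 1$ be the vector of ones. Then

$$\mathbf 1^TR_y^{-1}\mathbf 1=\frac1s\Big(1+(k-1)\frac{1-\beta}{1+\beta}\Big)\le\frac{1+k/\nu}{s}.$$

Shift every variable in the Gaussian integral by a constant $y_*>1$, and apply Jensen's inequality:

$$\log E\prod_j(1-y_j^2)^2\ge2k\,E\log\big|(y_0+y_*)^2-1\big|-\frac{y_*^2(1+k/\nu)}{2s}.$$

Apply Lemma B.2 to the two factors $y_0+y_*\pm1$. The expectation on the right is then at least $\log(y_*^2-1)-C$, which exceeds $1/2$ for a suitable absolute constant $y_*$. If $\nu s\ge y_*^2$, the right side is at least $k/2-y_*^2/(2s)$. Theorem 2 is proved.

**Corollary 2.1. (The Largest Safe Gain)** Fix $R$, the constraints and $\nu$. Let $\mu_*$ be the largest number such that every gain in $(0,\mu_*)$ gives $E|\Phi(k)V|^2\to0$, for all $V\in\Sigma$ and all Gaussian data with this $R$ and correlation time $\nu$. Then

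$$\frac{c}{T+\nu\sigma}\le\mu_*\le\frac{C}{T+\nu\sigma},$$

and $\mu_*T\to2$ as $\nu\sigma/T\to0$.

*Proof of Corollary 2.1.* Theorems 1 and 2 give

$$\frac2\Theta\le\mu_*\le\min\Big\{\frac{2+C\sigma/T}{T},\ \frac{C}{\nu\sigma}\Big\}.$$

Both assertions follow.

## VI. APPLICATIONS

**Example 1. (An Array Adapted at Every Sample)** Consider $K$ sensors with $L$ taps each, and assume that $R$ is positive definite. Let the sensor outputs, together with $d$, form a zero-mean stationary Gaussian sequence. In Frost's array processor, $d=0$. Suppose that linear functions of the past and of the future of this sequence, separated by $l$ samples, have correlation coefficient at most $\exp(1-l/\nu_0)$.

The samples held in $X(k)$ and $X(k+l)$ are separated by $l-L+1$. For $l\ge L+\nu_0$, we have $(l-L+1)/\nu_0\ge l/(L+\nu_0)$. For smaller $l$, the bound $\exp(1-l/(L+\nu_0))$ exceeds one. Hence (2.2) holds with $\nu=L+\nu_0$.

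Let $p_0$ be the mean power per sensor. Let $S_{\max}$ bound the norm of the sensor spectral density matrix, normalized so that unit white noise has density one. Then $T\le KLp_0$ and $\sigma\le S_{\max}$. Theorem 1 therefore applies whenever

$$\mu\Big(\sqrt{KLp_0}+C_0\sqrt{(L+\nu_0)S_{\max}}\Big)^2<2.$$

No waiting time between adaptations is needed, and no lower bound on the spectrum is needed. For a single unconstrained delay line with $L\ge\nu_0$, gains up to $c/(LS_{\max})$ are allowed. This is the order predicted in [11].

**Example 2. (Colored Error)** Let $\varepsilon$ be independent of the sequence $PX$, with autocorrelation $\xi\beta^{|l|}$, where $\xi>0$ and $|\beta|<1$. Then (2.4) gives $W_\mu=W_*$.

By (2.3) and the minimum principle, $1+\sum_{l\ge1}t_lz^l$ has positive real part on the closed unit disc. The spectral density of $\varepsilon$ is $\xi$ times the Poisson kernel at $\beta$. Hence

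$$\frac{J_\mu}{\xi}=\frac{1}{(1-t/2)\big(1+\sum_{l\ge1}t_l\beta^l\big)},\qquad t=\mu T.\tag{6.1}$$

Take $PRP=\sigma P$, and let $n-m\to\infty$ with $\nu$ and $t\in(0,2)$ fixed. Then $\chi\to0$ and $a\to1-t/2$, so $(J-J_\mu)/\xi\to0$. Three cases are of interest.

a) If $\beta=0$, the limiting misadjustment is $t/(2-t)$. The value for independent data survives the correlation of the observations.

b) Let the components of $B^TX(k)$ be independent autoregressions with the same coefficient $\beta>0$. The second factor in the denominator of (6.1) is then $1+t\beta^2/(1-\beta^2)$. For $\beta$ near one, $J$ falls far below the optimum for fixed weights. This is the effect known as signal cancellation [19].

c) Let each component be the sum of two successive samples of its own independent white noise. Then $t_1=t/2$, and $t_l=0$ for $l>1$. As $\beta\to-1$, (6.1) tends to $(1-t/2)^{-2}$. The bound in Theorem 1(ii) is therefore attained in the limit, for every $t\in(0,2)$.

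**Example 3. (A Drifting Optimum)** Under the hypotheses of Theorem 1, replace $d(k)$ by $d(k)+U(k)^TX(k)$. Assume that the sequence $U(k)\in\Sigma$ is independent of the data, with $U(0)=0$ and $\|U(k+1)-U(k)\|\le D_0$. The optimum becomes $W_*+U(k)$.

Let $W'(k)$ be the resulting weight vector, with $W'(0)=W(0)$. Subtracting the two recursions gives

$$B^T\big(W'(k)-U(k)-W(k)\big)=-\sum_{j=0}^{k-1}\Phi_{k,j+1}B^T\big(U(j+1)-U(j)\big).$$

By Theorem 1(i), the drift adds at most $CD_0/\gamma$ to the root-mean-square weight error. This is a counterpart, for correlated stationary observations, of the bounded-increment bound in [2, Theorem 5.1].

## VII. SUMMARY

For stationary Gaussian data with correlation time $\nu$, the largest safe gain of the Constrained LMS algorithm has order $1/(T+\nu\sigma)$, however small the least eigenvalue may be. It is asymptotic to $2/T$ when $\nu\sigma\ll T$. Throughout the range (2.6), the misadjustment obeys a bound that is attained in a limit. The limiting mean weight vector and cost are given by (2.4) and (2.5), to within the errors in Theorem 1(iii).

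The proofs use joint Gaussianity and exponential decay of correlations. Slower decay is not covered, and the rate $\gamma$ is not claimed to be optimal.

## APPENDIX A. GAUSSIAN INEQUALITIES

Let $g$ be a standard Gaussian vector, and let $f$ be $\ell$-Lipschitz. Then, for all real $p$ [20, Theorem 5.5],

$$E\exp(pf(g))\le\exp\big(pEf(g)+p^2\ell^2/2\big).\tag{A.1}$$

Let $x$ be a centered Gaussian vector whose covariance has trace $t$ and norm $s$. Then, for $y>0$ [21, Lemma 1],

$$\Pr\big(|x|^2-t\ge2\sqrt{sty}+2sy\big)\le\exp(-y),\qquad \Pr\big(|x|^2-t\le-2\sqrt{sty}\big)\le\exp(-y).\tag{A.2}$$

If $Y$ is a polynomial of degree at most two in jointly Gaussian variables, then [22, Chapter 5]

$$\|Y\|_4\le3\|Y\|_2.\tag{A.3}$$

## APPENDIX B. TWO LOGARITHMIC ESTIMATES

**Lemma B.1.** If $x$ is as in (A.2) and $t>2$, then

$$E\log\big||x|^2-1\big|\ge\log(t-1)-Cs/t.$$

*Proof of Lemma B.1.* Write $|x|^2-1=(t-1)(1+U)$. Then $EU=0$ and $EU^2\le2st/(t-1)^2\le8s/t$. Let $Y$ be the negative part of $\log|1+U|$. We have

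$$\log|1+U|\ge U-U^2-Y\,1_{\{U<-1/2\}}.$$

The event $U<-1/2$ implies $|x|^2-t<-t/4$. By (A.2), its probability is at most $\exp(-t/(64s))$.

Condition on all principal components of $x$ except the largest. A chi-square variable with one degree of freedom falls in an interval of length $\ell$ with probability at most $\sqrt\ell$. Hence $\Pr(|1+U|\le z)\le\sqrt{2zt/s}$, and integration gives $EY^2\le C\sqrt{t/s}$. By the Schwarz inequality,

$$E\log|1+U|\ge-8s/t-C(t/s)^{1/4}\exp\big(-t/(128s)\big)\ge-Cs/t.$$

Lemma B.1 is proved.

**Lemma B.2.** If $y$ is a centered Gaussian variable of any variance and $b\ne0$, then $E\log|y+b|\ge\log|b|-C$.

*Proof of Lemma B.2.* A centered Gaussian density is at most one on $[-3/2,-1/2]$, whatever its variance. The negative part of $\log|1+y/b|$ therefore has mean at most $\log2+\int_{-1/2}^{1/2}\big|\log|z|\big|\,dz$. Lemma B.2 is proved.
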